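\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\N{\mathcal{N}}
\def\Xs{\mathcal{X}}
\def\Ys{\mathcal{Y}}
\def\Zs{\mathcal{Z}}
\def\Ps{\mathcal{P}}
\def\I{\mathbf{I}}
\def\U{\mathbf{U}}
\def\A{\mathbf{A}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\va{\mathbf{a}}
\def\vs{\mathbf{s}}
\def\vu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\Lam{\boldsymbol{\Lambda}}
\def\Sig{\boldsymbol{\Sigma}}
\def\Gam{\boldsymbol{\Gamma}}
\def\pdet{\operatorname{pdet}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Product of Sines in Subspace\\ Classification is a Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two classes of signals that lie near linear subspaces are confused where the neighborhoods of the subspaces overlap. Huang, Qiu and Calderbank bounded the probability of confusing two such Gaussian classes, in the limit of small noise, in terms of the product of the sines of the principal angles. We give a simpler proof of their theorem, with the same constant. Each density is replaced by its peak value along the signal directions that the classes do not share, and the resulting integral separates after a change of variables whose Jacobian is the product of sines. The bound obtained is valid at every noise level. The same change of variables also gives the exact leading term of the error probability, for Gaussian and non-Gaussian signals.
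\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ubspaces} describe many families of signals, such as images of a face under changing illumination, or the outputs of a fading channel driven by a fixed codeword. Noise thickens each subspace into a slab, and classification becomes unreliable where two slabs meet. In the plane, two strips of width $\sigma$ crossing at an angle $\theta$ meet in a parallelogram of area $\sigma^2/\sin\theta$. This paper derives the high SNR bound for subspace classification from that fact.

For a low-rank Gaussian Mixture Model (GMM), the usual analysis starts from the closed form of the Bhattacharyya bound~\cite{Kailath}, which is a ratio of determinants. Reboredo \emph{et al.}~\cite{Reboredo} expanded this ratio at low noise in terms of ranks and pseudo-determinants. Huang, Qiu and Calderbank~\cite[Theorem~1]{HQC} expressed the leading term through the principal angles. Their proof expands three determinants in the noise variance, factors the pseudo-determinant of the sum of the signal covariances, passes to a Gram matrix, and extracts the sines from a Schur complement. Jindal and Nokleby~\cite{Jindal} follow this route for Kronecker-structured subspaces, and it is the simplest earlier proof that we know for general eigenvalues.

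The product of sines appeared earlier in non-coherent wireless communication, in the Chernoff bound of Hochwald and Marzetta~\cite{Hochwald} and in the asymptotic analysis of Brehler and Varanasi~\cite{Brehler}. In the standard model of that subject the signal is isotropic within its subspace, so the problem splits into independent problems, one for each principal angle. General covariances do not split in this way, because their eigenvectors need not be principal vectors.

We make two contributions.
\begin{enumerate}
\item We prove the high SNR theorem of~\cite{HQC} by one pointwise inequality and one change of variables. The idea is to discard the troublesome eigenvectors \emph{before} integrating, by bounding a density by its peak. No expansion or factorization of determinants is then needed, and the leading constant is unchanged.
\item As a by-product, we find the leading term of the error probability itself, without assuming Gaussian signals. This shows that the factor $2^k$ in the bound, where $k$ is the number of nonzero principal angles, can be lowered to $\binom{k}{k/2}$ and no further.
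\end{enumerate}
The first contribution does not depend on the second. The separate results of~\cite{HQC} on low and moderate SNR and on the nearest subspace classifier are not considered here.

Section~\ref{sec:geom} recalls the geometry of a pair of subspaces. Section~\ref{sec:MAP} states the high SNR theorem, whose complete proof is Appendix~\ref{app:high}. Section~\ref{sec:exact} gives the exact asymptotics, and Section~\ref{sec:conc} concludes.

Regarding notation, matrices and vectors are set in bold type. We write $\N(\cdot\,;\Gam)$ for the centered Gaussian density with covariance $\Gam$, and $\phi_\sigma=\N(\cdot\,;\sigma^2\I)$ in the dimension of its argument. Empty products and determinants equal $1$, and integration over a zero-dimensional space is evaluation at the origin.

\section{Geometric Setting}
\label{sec:geom}
Let $\Xs_1$ and $\Xs_2$ be $d$-dimensional subspaces of $\R^n$, with orthonormal bases $\U_1$ and $\U_2$. The principal angles $0\le\theta_1\le\dots\le\theta_d\le\pi/2$ are the angles whose cosines are the singular values of $\U_1^\top\U_2$. The singular value decomposition provides orthonormal bases $\vu_{j,1},\dots,\vu_{j,d}$ of $\Xs_j$, the principal vectors, such that $\vu_{1,i}^\top\vu_{2,l}$ equals $\cos\theta_i$ if $i=l$ and $0$ otherwise~\cite{Bjorck}.

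Let $\Ys=\Xs_1\cap\Xs_2$ have dimension $r$, so that exactly $r$ angles vanish. For $i>r$ the vectors $\vu_{1,i}$ and $\vu_{2,i}$ span a plane $\Ps_i$, and the inner products above show that
\begin{equation}
\R^n=\Ys\oplus\Ps_{r+1}\oplus\dots\oplus\Ps_d\oplus\Zs
\label{eq:planes}
\end{equation}
is an orthogonal sum, where $\Zs=(\Xs_1+\Xs_2)^\perp$. We put
\[
k=d-r,\qquad S=\prod_{i=r+1}^d\sin\theta_i .
\]
The decomposition~\eqref{eq:planes} goes back to Jordan, and the interpretation of $S$ as a ratio of volumes is also classical (see~\cite{Miao}).

\section{The MAP Classifier for Two Gaussian Classes}
\label{sec:MAP}
An observation $\x\in\R^n$ comes from one of two equally likely classes, with densities $p_1$ and $p_2$. The error probability of the Maximum a Posteriori (MAP) classifier satisfies
\begin{equation}
P_e=\frac12\int\min(p_1,p_2)\,d\x\le\frac12\int\sqrt{p_1p_2}\,d\x ,
\label{eq:B}
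\end{equation}
and the right side is the Bhattacharyya bound.

We use the model of~\cite[Section~III-A]{HQC}, in which $p_j=\N(\cdot\,;\Sig_j)$ and
\begin{equation}
\Sig_j=\U_{j,\cap}\Lam_{j,\cap}\U_{j,\cap}^\top
+\U_{j,\backslash}\Lam_{j,\backslash}\U_{j,\backslash}^\top+\sigma^2\I .
\label{eq:model}
\end{equation}
The columns of $\U_{j,\cap}$ form an orthonormal basis of $\Ys$, and those of $\U_{j,\backslash}$ complete it to an orthonormal basis of $\Xs_j$. The matrices $\Lam_{j,\cap}$ and $\Lam_{j,\backslash}$ are diagonal, with positive entries $\lambda_{j,\cap,i}$ and $\lambda_{j,\backslash,i}$.

Fix orthonormal coordinates $\y$ on $\Ys$, and let $\A_j$ be the $r\times r$ matrix of $\U_{j,\cap}\Lam_{j,\cap}\U_{j,\cap}^\top$ in these coordinates. In class $j$, the component of $\x$ in $\Ys$ has density $q_j=\N(\cdot\,;\Gam_j)$ with $\Gam_j=\A_j+\sigma^2\I$. The overlap of the classes within $\Ys$ is
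\begin{equation}
\rho(\sigma)\triangleq\int\sqrt{q_1q_2}\,d\y
=\frac{2^{r/2}(\det\Gam_1\det\Gam_2)^{1/4}}{\det(\Gam_1+\Gam_2)^{1/2}} .
\label{eq:rho}
\end{equation}
This standard formula~\cite{Kailath} is the Gaussian integral combined with $\Gam_1^{-1}+\Gam_2^{-1}=\Gam_1^{-1}(\Gam_1+\Gam_2)\Gam_2^{-1}$. We need it only to write $\lim_{\sigma\to0}\rho(\sigma)$ in the form used in~\cite{HQC}.

\subsection{The High SNR Bound}
The second assertion of the next theorem is~\cite[Theorem~1]{HQC}.

\begin{theorem}
\label{thm:high}
In the model~\eqref{eq:model}, for every $\sigma>0$,
\begin{equation}
P_e\le\frac{2^{k-1}\rho(\sigma)}{(\det\Lam_{1,\backslash}\det\Lam_{2,\backslash})^{1/4}}\cdot\frac{\sigma^k}{S}.
\label{eq:all}
\end{equation}
Consequently, as $\sigma^2\to0$,
\begin{equation}
P_e\le c_1(\sigma^2)^{\frac{d-r}{2}}\Big(\prod_{i=r+1}^d\sin^2\theta_i\Big)^{-\frac12}
+o\big((\sigma^2)^{\frac{d-r}{2}}\big),
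\label{eq:asym}
\end{equation}
where
\[
\begin{aligned}
c_1=2^{\frac{2d-r}{2}-1}\Bigg[&\frac{\pdet\big(\sum_{j=1}^2\U_{j,\cap}\Lam_{j,\cap}\U_{j,\cap}^\top\big)}
{\prod_{i=1}^r\sqrt{\lambda_{1,\cap,i}\lambda_{2,\cap,i}}}\\
&\cdot\prod_{i=1}^{d-r}\sqrt{\lambda_{1,\backslash,i}\lambda_{2,\backslash,i}}\Bigg]^{-\frac12}
\end{aligned}
\]
and $\pdet$ is the product of the nonzero eigenvalues.
\end{theorem}
\begin{proof}
We locate a point of each plane $\Ps_i$ by its signed distances from the two principal lines, and bound the integral in~\eqref{eq:B} in these coordinates. Appendix~\ref{app:high} gives the full argument.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The hypothesis $n\ge2(d-r)$ of~\cite{HQC} always holds, because $n\ge\dim(\Xs_1+\Xs_2)=2d-r$.
\item If $r=0$, or more generally if $\A_1=\A_2$, then $\rho\equiv1$. In that case~\eqref{eq:asym} holds at every SNR with no remainder term.
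\end{enumerate}
\end{remark}

Each factor in~\eqref{eq:all} has a geometric meaning. In the plane $\Ps_i$, each class occupies a strip of width about $\sigma$, on which its density is of order $1/\sigma$. The strips cross in an area of order $\sigma^2/\sin\theta_i$, so the plane contributes $\sigma/\sin\theta_i$. The crossing is at the origin, where the signal density peaks, and so $\Lam_{j,\backslash}$ enters only through the height of that peak. The shared directions contribute $\rho(\sigma)$, and the directions in $\Zs$ contribute a factor of $1$.

\section{Exact Asymptotics: Beyond the GMM}
\label{sec:exact}
The form~\eqref{eq:model} presupposes that $\Ys$ is spanned by eigenvectors of each covariance, which is a restriction when $0<r<d$. The change of variables requires neither this nor Gaussian signals.

\subsection{The Leading Constant}
Suppose that in class $j$ the observation is a signal $\vs\in\Xs_j$ plus independent noise with density $\phi_\sigma$. Assume that $\vs$ has a continuous density $f_j$ on $\Xs_j$, with $f_j(\vs)\le Ce^{-c\|\vs\|}$ for some $C,c>0$. Every nondegenerate Gaussian distribution on $\Xs_j$ qualifies. Identify $\y$ with the corresponding point of $\Ys$, and define
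\[
J=(2\pi)^{\frac k2}\int_{\Ys}\sqrt{f_1f_2}\,d\y,\qquad
\binom{k}{k/2}=\frac{k!}{\Gamma(\frac k2+1)^2}.
\]

\begin{theorem}
\label{thm:exact}
As $\sigma\to0$, the Bhattacharyya bound equals $2^{k-1}J\sigma^k/S+o(\sigma^k)$, and
\[
P_e=\kappa\,\sigma^k/S+o(\sigma^k),
\]
where
\[
\kappa=\frac12\int_{\Ys\times\R^k\times\R^k}\min_{j=1,2}\{f_j(\y)\phi_1(\va_j)\}\,d\y\,d\va_1\,d\va_2 .
\]
Moreover $\kappa\le\frac12\binom{k}{k/2}J$, with equality if $f_1=f_2$ on $\Ys$.
\end{theorem}
\begin{proof}
We rescale the coordinates of Appendix~\ref{app:high} by $\sigma$ and pass to the limit; see Appendix~\ref{app:exact}.
\end{proof}

\begin{remark}
In the model~\eqref{eq:model} we have $f_j(\y)=\det(2\pi\Lam_{j,\backslash})^{-1/2}\N(\y;\A_j)$ on $\Ys$, and hence $2^{k-1}J=c_1$. Thus~\eqref{eq:all} agrees with the Bhattacharyya bound to leading order. Furthermore, \eqref{eq:asym} remains true when $c_1$ is multiplied by $2^{-k}\binom{k}{k/2}$, which is asymptotic to $\sqrt{2/(\pi k)}$ for large $k$. The case of equal eigenvalues shows that no smaller multiplier is valid for all covariances.
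\end{remark}

For isotropic complex Gaussian signals with $r=0$, the exact leading term and its binomial coefficient are known in non-coherent communication~\cite{Brehler} (see also~\cite{Alvarez}). In that setting Vil\`a-Insa and Riba~\cite{Vila} separate signal from noise coordinates, and use dominated convergence, to decide when the error tends to zero. Rescaling by $\sigma$ is a standard device for a single Gaussian-smoothed measure; see~\cite{Brosse} for a recent treatment.

\subsection{Two Examples}
Consider the two cases of~\cite[Section~III-D]{HQC}, where $d=2$ and all signal eigenvalues equal $1$, so that $\rho\equiv1$ and $J=1$.

For the angles $(0,\pi/2)$ we have $k=1$ and $S=1$. Theorem~\ref{thm:high} gives $P_e\le\sigma$ for all $\sigma$, and Theorem~\ref{thm:exact} gives $P_e\sim2\sigma/\pi$. As a check, the MAP rule here compares the magnitudes of two independent Gaussian coordinates with variances $1+\sigma^2$ and $\sigma^2$, so that $P_e=\frac2\pi\arctan\big(\sigma/\sqrt{1+\sigma^2}\big)$.

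For the angles $(\pi/4,\pi/4)$ we have $k=2$ and $S=1/2$. The two theorems give $P_e\le4\sigma^2$ and $P_e\sim2\sigma^2$.

\section{Conclusion}
\label{sec:conc}
The product of the sines of the principal angles is the Jacobian of the coordinates that measure displacement from each of two subspaces. Once the signal densities are bounded by their peaks in the unshared directions, the Bhattacharyya integral separates in these coordinates, and the high SNR theorem of~\cite{HQC} follows. The same coordinates show that the product of sines governs the true error probability, and that the signal distributions affect its leading term only through their densities on the intersection.

\appendices

\section{Proof of the High SNR Bound}
\label{app:high}
\noindent\textbf{Proof of Theorem~\ref{thm:high}.}

\emph{Coordinates.} In each plane $\Ps_i$, rotate the pair $\vu_{1,i},\vu_{2,i}$ through a right angle to obtain unit normals $\vv_{1,i},\vv_{2,i}$. Put $\va_j=(\vv_{j,i}^\top\x)_{i>r}\in\R^k$, and let $\y$ and $\z$ be orthonormal coordinates of the components of $\x$ in $\Ys$ and $\Zs$. The two normals in $\Ps_i$ meet at the angle $\theta_i$, so they span a parallelogram of area $\sin\theta_i$. By~\eqref{eq:planes}, the map $\x\mapsto(\y,\va_1,\va_2,\z)$ is therefore a linear bijection, with
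\begin{equation}
d\x=S^{-1}\,d\y\,d\va_1\,d\va_2\,d\z .
\label{eq:jac}
\end{equation}

\emph{Peak bound.} The pair $(\va_j,\z)$ gives orthonormal coordinates on $\Xs_j^\perp$, so $(\y,\U_{j,\backslash}^\top\x,\va_j,\z)$ are orthonormal coordinates on $\R^n$. By~\eqref{eq:model}, in class $j$ these four blocks are independent and the last two are pure noise. The second block has covariance $\Lam_{j,\backslash}+\sigma^2\I$, so its density is at most $M_j=\det(2\pi\Lam_{j,\backslash})^{-1/2}$. Hence
\begin{equation}
p_j(\x)\le M_j\,q_j(\y)\,\phi_\sigma(\va_j)\,\phi_\sigma(\z).
\label{eq:peak}
\end{equation}

\emph{Integration.} Insert~\eqref{eq:jac} and~\eqref{eq:peak} into~\eqref{eq:B}. The variables separate, the integral over $\z$ is $1$, and $\int_\R\sqrt{\phi_\sigma}=(8\pi\sigma^2)^{1/4}$. Therefore
\[
\begin{aligned}
2P_e&\le\frac{\sqrt{M_1M_2}}{S}\,\Big(\int\sqrt{q_1q_2}\,d\y\Big)\Big(\int_\R\sqrt{\phi_\sigma}\Big)^{2k}\\
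&=\frac{\rho(\sigma)\,(2\sigma)^k}{S\,(\det\Lam_{1,\backslash}\det\Lam_{2,\backslash})^{1/4}},
\end{aligned}
\]
which is~\eqref{eq:all}. As $\sigma\to0$ we have $\Gam_j\to\A_j$ in~\eqref{eq:rho}. Since $\det\A_j=\prod_i\lambda_{j,\cap,i}$, and $\det(\A_1+\A_2)$ is the pseudo-determinant appearing in $c_1$, the coefficient of $\sigma^k/S$ in~\eqref{eq:all} tends to $c_1$. This is~\eqref{eq:asym}.
\hfill$\square$

\section{Proof of the Exact Asymptotics}
\label{app:exact}
\noindent\textbf{Proof of Theorem~\ref{thm:exact}.}
Use the coordinates of Appendix~\ref{app:high}. The projection of $\x$ onto $\Xs_j$ is $\y+L_j$, where $L_j=L_j(\va_1,\va_2)$ is linear and takes values orthogonal to $\Ys$. The noise components in $\Xs_j$ and $\Xs_j^\perp$ are independent, so
\[
p_j(\x)=g_j(\y+L_j)\,\phi_\sigma(\va_j)\,\phi_\sigma(\z).
\]
Here $g_j(\vs)=\E f_j(\vs-\sigma\boldsymbol\xi)$, and $\boldsymbol\xi$ is a standard Gaussian vector in $\Xs_j$.

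Let $F(s,t)$ be either $\min(s,t)$ or $\sqrt{st}$. Both are continuous, homogeneous of degree one, and at most $\sqrt{st}$. Apply~\eqref{eq:jac}, integrate out $\z$, and replace $\va_j$ by $\sigma\va_j$. This gives
\[
\frac{S}{\sigma^k}\int F(p_1,p_2)\,d\x=\int F(G_1,G_2)\,d\y\,d\va_1\,d\va_2,
\]
where $G_j=g_j(\y+\sigma L_j)\,\phi_1(\va_j)$.

Since $f_j$ is bounded and continuous, $G_j\to f_j(\y)\phi_1(\va_j)$ pointwise as $\sigma\to0$. For $\sigma\le1$ we have $g_j(\vs)\le C'e^{-c\|\vs\|}$ with $C'=C\,\E e^{c\|\boldsymbol\xi\|}$. Also $\|\y+\sigma L_j\|\ge\|\y\|$. Thus
\[
F(G_1,G_2)\le C'e^{-c\|\y\|}\sqrt{\phi_1(\va_1)\phi_1(\va_2)},
\]
which is integrable. By dominated convergence the integral tends to $2\kappa$ when $F$ is the minimum, and to $(8\pi)^{k/2}\int_\Ys\sqrt{f_1f_2}=2^kJ$ when $F$ is the geometric mean. Both expansions now follow from~\eqref{eq:B}.

To bound $\kappa$, fix $h_1,h_2>0$ and put $h=\sqrt{h_1h_2}$. The set on which $\min_j h_je^{-\|\va_j\|^2/2}$ exceeds $t>0$ is empty unless $t<\min(h_1,h_2)$. In that case it is a product of two $k$-dimensional balls, with squared radii $2\ln(h_j/t)$. Let $\omega_k=\pi^{k/2}/\Gamma(\frac k2+1)$ be the volume of the unit ball. By the arithmetic-geometric mean inequality, the volume of the set is
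\[
2^k\omega_k^2\Big(\ln\frac{h_1}{t}\,\ln\frac{h_2}{t}\Big)^{k/2}\le2^k\omega_k^2\Big(\ln\frac ht\Big)^k .
\]
Integrating over $t$, and using $\int_0^h(\ln\frac ht)^k\,dt=k!\,h$, we obtain
\[
\int\min_j\big\{h_je^{-\|\va_j\|^2/2}\big\}\,d\va_1\,d\va_2\le(2\pi)^k\binom{k}{k/2}h .
\]
Equality holds if $h_1=h_2$, and both sides vanish if $h_1h_2=0$. Take $h_j=(2\pi)^{-k/2}f_j(\y)$ and integrate over $\Ys$. The result is $2\kappa\le\binom{k}{k/2}J$, with equality if $f_1=f_2$ on $\Ys$.
\hfill$\square$

\begin{thebibliography}{11}

\bibitem{Kailath}
T.~Kailath, ``The divergence and Bhattacharyya distance measures in signal selection,'' \emph{IEEE Trans. Commun. Technol.}, vol.~15, no.~1, pp.~52--60, 1967.

\bibitem{Reboredo}
H.~Reboredo, F.~Renna, R.~Calderbank, and M.~R.~D. Rodrigues, ``Compressive classification of a mixture of Gaussians: Analysis, designs and geometrical interpretation,'' arXiv:1401.6962, 2014.

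\bibitem{HQC}
J.~Huang, Q.~Qiu, and R.~Calderbank, ``The role of principal angles in subspace classification,'' arXiv:1507.04230, 2015.

\bibitem{Jindal}
I.~Jindal and M.~Nokleby, ``Classification and representation via separable subspaces: Performance limits and algorithms,'' arXiv:1705.02556, 2017.

\bibitem{Hochwald}
B.~M. Hochwald and T.~L. Marzetta, ``Unitary space-time modulation for multiple-antenna communications in Rayleigh flat fading,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~2, pp.~543--564, 2000.

\bibitem{Brehler}
M.~Brehler and M.~K. Varanasi, ``Asymptotic error probability analysis of quadratic receivers in Rayleigh-fading channels with applications to a unified analysis of coherent and noncoherent space-time receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~6, pp.~2383--2399, 2001.

\bibitem{Bjorck}
\AA.~Bj\"orck and G.~H. Golub, ``Numerical methods for computing angles between linear subspaces,'' \emph{Math. Comp.}, vol.~27, pp.~579--594, 1973.

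\bibitem{Miao}
J.~Miao and A.~Ben-Israel, ``On principal angles between subspaces in $\R^n$,'' \emph{Linear Algebra Appl.}, vol.~171, pp.~81--98, 1992.

\bibitem{Alvarez}
J.~\'Alvarez-Vizoso, C.~Beltr\'an, D.~Cuevas, I.~Santamar\'ia, V.~Tu\v{c}ek, and G.~Peters, ``Statistical characterization of the chordal product determinant of Grassmannian codes,'' arXiv:2210.02125, 2022.

\bibitem{Vila}
M.~Vil\`a-Insa and J.~Riba, ``Singular detection in noncoherent communications,'' arXiv:2410.15887, 2024.

\bibitem{Brosse}
N.~Brosse and A.~S. Dalalyan, ``Boundary-layer asymptotics for Gaussian-smoothed singular measures,'' arXiv:2607.04514, 2026.

\end{thebibliography}
\end{document}
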